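# Adversarial Multi-Objective Multi-Armed Bandits: Covering the Pareto Front with Few Pulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage-regret, introduced by Davoodi and Maghsudi, asks a multi-objective bandit algorithm to keep up with every Pareto-optimal arm in every objective. They gave an algorithm for stochastic rewards and left the adversarial case open. We show that, even against an adaptive adversary, the whole front can be covered with little more than the number of arms needed to describe it offline. Consider $n$ arms, $D$ objectives and $T$ rounds. Suppose that at every time some $m$ arms, unknown and changing, approximate the cumulative front within $\rho$. With $k=O(m\log^2T)$ pulls per round, our algorithm has coverage-regret $\tilde O(D\rho+D^{3/2}\sqrt{nT/k})$ and runs in time polynomial in $n$, $D$ and $T$. In particular, $\sqrt T$ regret needs only $O(\log^2T)$ times as many pulls as the largest number of efficient Pareto-optimal arms at any time. For fixed $D$, the trade-off between pulls and approximation error is optimal up to logarithmic factors on every stationary instance, and the minimax regret is $\tilde\Theta(\min\{T,\,Tk^{-2/(D-1)}+\sqrt{nT/k}\})$.

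## 1 Introduction

In a multi-objective multi-armed bandit (MO-MAB), each arm returns a vector of rewards. The best arm is replaced by a set of Pareto-optimal (PO) arms, each offering a different trade-off. The usual Pareto regret [2] does not reflect this, because a learner can make it small by optimizing one objective.

Davoodi and Maghsudi [1] therefore let the learner pull a set of arms in each round, and required these sets to cover all PO arms. They also singled out the *efficient Pareto-optimal* (EPO) arms, which no mixture of other arms dominates. For stochastic rewards, their algorithm pulls all arms for a while and then commits to a small cover, with regret $O(T^{2/3}(n\log T)^{1/3})$. They asked for tighter bounds and for efficient algorithms under adversarial rewards.

Pulling every arm covers the front trivially, so the real question is how few pulls suffice. In the stochastic case one can estimate the front and then compress it. Against an adversary the front keeps moving, and losses from following outdated covers can add up. Running one bandit algorithm for each point in a grid of scalarizations avoids this problem, but a discretization error of $\sqrt T$ requires about $T^{(D-1)/2}$ points, however simple the front is.

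This paper shows that the number of pulls can follow the complexity of the front itself. Its contributions are as follows, where $\tilde O$ hides logarithmic factors.

- We give an algorithm that pulls $k=O(m\log^2T)$ arms per round and has regret $\tilde O(D\rho_m+D^{3/2}\sqrt{nT/k})$. Here $\rho_m$ is the best offline error with $m$ arms, maximized over time. The algorithm also recommends one pulled arm to every linear preference before seeing the rewards, and all preferences meet this bound simultaneously (Theorem 1).
- We show that $m$ need not be known (Theorem 2), and that adversarial coverage takes polynomial time for any number of objectives (Theorem 3).
- We prove near-optimality on every stationary instance (Theorem 4) and determine the minimax rate up to logarithms (Theorem 5). We also show that a factor of order $D/\log k$ in front of $\rho_m$ is unavoidable (Theorem 6).

## 2 Related Work

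Drugan and Nowé [2] introduced Pareto regret, and Xu and Klabjan [3] extended it to adversarial rewards. Guan and Xu obtained optimal rates in the stochastic [4] and adversarial [5] settings. Their adversarial rate is attained by optimizing any one fixed objective, so it does not concern coverage. Mannor, Perchet and Stoltz [7] showed that with one action per round, the best vector trade-off in hindsight is in general unattainable.

The closest works are [1] and Gutowski et al. [6]. The latter select $k$ arms per round and bound a $(1-1/e)$-approximate hypervolume regret by $\tilde O(D\sqrt{nkT})$. Both assume stochastic rewards. We know of no earlier adversarial guarantee for the whole front in which the number of pulls adapts to the front.

Online submodular maximization [8] and online clustering [9] choose sets against an adversary, but they optimize one aggregate value, whereas coverage constrains every preference separately. For one objective, Bhaskara et al. [10] and Y. Guan [11] showed that the surplus from pulling several arms can pay for learning. Our offline benchmark is an additive version of approximate convex Pareto sets [12]. Its worst case is governed by polytope approximation [13].

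The algorithm uses several known tools: fixed-share updates [14], capped exponential weights [15], uniformly sampled extra observations [16], polynomial potentials [17] and dyadic intervals [18]. It treats arms as public goods with a separate price for each preference, an idea taken from Lindahl equilibria and their core property [19]. The new step is to balance these prices against the current regrets, so that the learner competes with a changing cover that it never identifies (Lemmas 4 and 5).

## 3 Analysis of Adjustment-Regret under Adversarial Rewards

Besides coverage-regret, [1] bounds a cumulative adjustment-regret. Each pull is charged the least $\epsilon$ for which the arm's mean, raised by $\epsilon$ in every objective, weakly dominates some PO mean. Against an adversary the means become averages over the $T$ rounds, and the two regrets cannot both be sublinear.

To see this, let $T$ be even. Arm 1 always returns $(1,\frac12)$, and arm 2 returns $(0,1)$ in the first $T/2$ rounds. Let $F$ be the expected number of these rounds in which arm 2 is pulled.

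- If arm 2 continues to return $(0,1)$, the expected coverage-regret is at least $\frac12(T/2-F)$, because of the second objective.
- If arm 2 returns $(0,0)$ afterwards, arm 1 is the only PO arm. Each pull of arm 2 is then charged $1$, so the adjustment-regret is at least $F$.

One of the two quantities is at least $T/6$. We therefore keep coverage-regret and limit the number of pulls directly. Our bounds make no claim about adjustment-regret.

## 4 Adversarial Multi-Objective Multi-Armed Bandits

### 4.1 Efficient Arms and Covers of the Front

There is a set $\mathcal A$ of $n\ge2$ arms, with $D\ge2$ objectives and $T\ge3$ rounds. In round $t$ the environment, knowing the past, chooses a joint distribution for the rewards $r^t(a)\in[0,1]^D$, with means $\mu^t(a)$. The rewards are drawn independently of the learner's randomness in that round. The learner pulls a nonempty set $A^t$ and observes $r^t(a)$ for $a\in A^t$.

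The *adversarial case* is $r^t=\mu^t$. The *stochastic case* of [1] uses the same distribution in every round. Our upper bounds hold in the general model unless stated otherwise.

Write $X^t(a)=\sum_{s\le t}\mu^s(a)$, and write $x\succeq x'$ if $x_d\ge x'_d$ for all $d$. The vector $X^t(a)$ is *efficient* if no convex combination of the other distinct vectors $X^t(b)$ weakly dominates it. Let $\mathcal{EA}^*_t$ contain one arm for each efficient vector.

A *preference* is a point $w$ in the probability simplex $\Delta\subset\mathbb R^D$. Define

$$
\rho_m=\max_{t\le T}\ \min_{B\subseteq\mathcal A,\ 1\le|B|\le m}\ \max_{w\in\Delta}\Big[\max_{a\in\mathcal A}w\cdot X^t(a)-\max_{b\in B}w\cdot X^t(b)\Big].
$$

By the minimax theorem, $\rho_m\le\epsilon$ means that at each time there are $m$ arms whose mixtures, raised by $\epsilon$, weakly dominate every arm. These $m$ arms may change arbitrarily over time.

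The efficient vectors are the vertices of $\operatorname{conv}\{X^t(a)\}-\mathbb R_+^D$, and each $w\in\Delta$ is maximized at a vertex. Hence $\rho_m=0$ whenever $m\ge\max_t|\mathcal{EA}^*_t|$.

### 4.2 Definition of Regret

**1. Coverage-Regret.** We use the pathwise form of the definition in [1]:

$$
C(T)=\max_{a\in\mathcal A}\ \min_{a^1\in A^1,\dots,a^T\in A^T}\ \max_{d\le D}\ \sum_{t=1}^T\big(\mu^t_d(a)-\mu^t_d(a^t)\big).
$$

The outer maximum is attained at a PO arm.

**2. Preference-Regret.** Suppose the learner also fixes a recommendation rule $\sigma^t:\Delta\to A^t$ before seeing the rewards of round $t$. Define

$$
R(T)=\sup_{w\in\Delta}\ \max_{a\in\mathcal A}\ \sum_{t=1}^Tw\cdot\big(\mu^t(a)-\mu^t(\sigma^t(w))\big).
$$

**Regret Interpretation.** Think of $A^t$ as a menu shared by users with all possible preferences. Then $R(T)$ is the largest ordinary regret of any user. The two regrets are linked through

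$$
G(T)=\max_{w\in\Delta}\Big[\max_aw\cdot X^T(a)-\sum_{t=1}^T\max_{b\in A^t}w\cdot\mu^t(b)\Big].
$$

**Lemma 1.** *$G(T)\le R(T)$ and $G(T)\le C(T)\le G(T)+D$.*

*Proof.* The first inequality holds because $\sigma^t(w)\in A^t$. The second holds because a weighted average of coordinates is at most their maximum.

For the third, fix $a$ and allow a distribution $x^t$ on $A^t$ in place of $a^t$. By the minimax theorem, some choice makes $v=\sum_{t,b}x^t(b)\mu^t(b)$ satisfy $v+G(T)\mathbf 1\succeq X^T(a)$. We round it by the Shapley–Folkman argument. The choices that produce $v$ form a polytope defined by nonnegativity and $T+D$ equations. A vertex has at most $T+D$ nonzero entries, so at most $D$ of its distributions are not point masses. Picking arbitrary arms in those rounds loses at most $D$ in each objective. ∎

## 5 An Algorithm for Covering the Pareto Front

The algorithm keeps exponential weights over the arms for each preference. To fit all preferences into one small set, it caps their probabilities by a common vector. Capping lowers a preference's log-weight on some arms, which we call a *price*. Renormalizing raises all its log-weights, which we call a *rebate*. The caps are chosen so that each arm's price is a small fraction of the rebate, on average over the preferences with large regret.

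**Parameters.** The inputs are integers $m\geq 1$ and $1\le k_0\le n$, and $\delta\in(0,1)$. Put

$$
\ell=\lfloor\log_2T\rfloor+1,\qquad M=2DT^2,\qquad N=M^{D-1},\qquad \Lambda=\lceil\ln(6nNT/\delta)\rceil,
$$

$$
\kappa=\frac n{k_0},\quad Q=\sqrt{\kappa T\Lambda},\quad\gamma=\frac\Lambda Q,\quad K=4m\ell,\quad J=9\Lambda K^2T^2,\quad k_1=\lceil(K+1)\ln T\rceil .
$$

Thus $\Lambda=O(D\log(DT)+\log(n/\delta))$. We assume $Q\le T$, since otherwise any play meets the regret bounds below. Then $1\le\kappa\le Q$, $\gamma\kappa T=Q$ and $\gamma\kappa\le1$.

Let $\psi(z)=z^\Lambda$ for $z\ge\Lambda$, and $\psi(z)=\Lambda^\Lambda e^{z-\Lambda}$ for $z<\Lambda$. The function $\ln\psi$ is increasing, concave and 1-Lipschitz.

**Grid.** Let $W=\{v\in\Delta\cap M^{-1}\mathbb Z^D:v_D>0\}$. For $w\in\Delta$, define $[w]\in W$ by lowering each positive coordinate among the first $D-1$ to the largest multiple of $1/M$ strictly below it. The removed mass goes to the last coordinate. Then $\|w-[w]\|_1\le T^{-2}$.

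Let $\pi$ be the law of $[w]$ for uniform $w\in\Delta$. The preimage of $v\in W$ contains the relative interior of $v+(\Delta-e_D)/M$, where $e_D$ is the last unit vector. Hence $\pi(v)\ge1/N$ and $|W|\le N$. A preference $w\notin W$ receives the recommendation of $[w]$.

**Capping.** Let $q$ be a distribution on $\mathcal A$ with $q(a)\ge1/(nT)$, and let $y(a)\ge1/n$ for all $a$. Let $c\ge0$ be the least number with $\sum_a\min\{y(a),e^cq(a)\}=1$. It exists and is at most $\ln T$, because the sum is at most $1$ at $c=0$ and at least $1$ at $c=\ln T$. Define $\mathrm{Cap}(q,y)=(p,\lambda,c)$ by

$$
p(a)=\min\{y(a),e^cq(a)\}=q(a)\,e^{c-\lambda(a)} .
$$

The prices $\lambda(a)$ and the rebate $c$ lie in $[0,\ln(nT)]\subseteq[0,\Lambda]$. A price is positive only if $p(a)=y(a)$, so

$$
\sum_ay(a)\lambda(a)=\sum_ap(a)\lambda(a)=c-\mathrm{KL}(p\,\|\,q)\le c. \tag{1}
$$

---

**Algorithm 1: Exponential Weights with Shared Caps**

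Set $q^1(a|w)=1/n$ and $z^0(w)=0$ for all $a\in\mathcal A$ and $w\in W$. For $t=1,\dots,T$:

1. Let $\nu^t$ be the distribution on $W$ proportional to $\pi(w)\,\psi(z^{t-1}(w))$.
2. For $j=1,\dots,J$:
   - Let $x_j$ be the distribution on $\mathcal A$ proportional to $\exp\big(\sqrt{8\ln(n)/J}\,\sum_{i<j}\lambda_i(a,w_i)/\Lambda\big)$.
   - Set $y_j(a)=1/n+Kx_j(a)$.
   - For $w\in W$, let $(p_j(\cdot|w),\lambda_j(\cdot,w),c_j(w))=\mathrm{Cap}(q^t(\cdot|w),y_j)$.
   - Draw $w_j\sim\nu^t$.
3. Let $y^t,p^t,\lambda^t,c^t$ be the averages of $y_j,p_j,\lambda_j,c_j$ over $j$.
4. Independently draw arms $b_1,\dots,b_{k_1}$ from $y^t/(K+1)$, uniform numbers $U_1,\dots,U_{k_1}\in[0,1]$, and a uniform set $O^t$ of $k_0$ arms.
5. Let $\sigma^t(w)$ be the first $b_i$ with $U_i\,y^t(b_i)\le p^t(b_i|w)$, or $b_1$ if there is none.
6. Pull $A^t=\{b_1,\dots,b_{k_1}\}\cup O^t$.
7. Set $\hat r^t(a)=\kappa\,r^t(a)\mathbf 1\{a\in O^t\}$, $\hat X^t(a)=\sum_{s\le t}\hat r^s(a)$ and $g^t(w)=w\cdot r^t(\sigma^t(w))$. Update

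$$
z^t(w)=\max_aw\cdot\hat X^t(a)-\sum_{s\le t}g^s(w),
$$

$$
q^{t+1}(a|w)=\Big(1-\frac1T\Big)\frac{p^t(a|w)\,e^{\gamma w\cdot\hat r^t(a)}}{\sum_bp^t(b|w)\,e^{\gamma w\cdot\hat r^t(b)}}+\frac1{nT}.
$$

---

Here $z^t(w)$ estimates the regret of preference $w$. The algorithm does not know $\rho_m$ and never computes a cover.

**Complexity.** Capping requires one sort. For $m\le n$, a direct implementation is polynomial in $n$, $T$, $\Lambda$ and $|W|$, and hence polynomial for fixed $D$. Theorem 3 removes the enumeration of $W$.

Two facts follow from the construction. By concavity of the logarithm,

$$
\ln p^t(a|w)\ge\ln q^t(a|w)+c^t(w)-\lambda^t(a,w). \tag{2}
$$

Also $p^t(\cdot|w)\le y^t$, so each trial in Step 5 accepts arm $a$ with probability $p^t(a|w)/(K+1)$. All trials fail with probability $(1-\frac1{K+1})^{k_1}\le1/T$. Therefore, given everything up to Step 3,

$$
\Pr[\sigma^t(w)=a]\ge(1-1/T)\,p^t(a|w). \tag{3}
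$$

Put $\hat v^t(w)=\sum_ap^t(a|w)\,w\cdot\hat r^t(a)$. Let $v^t(w)$ and $\bar g^t(w)$ be the conditional means of $\hat v^t(w)$ and $g^t(w)$, given the environment's distribution and everything up to Step 3. By (3), $\bar g^t(w)\ge v^t(w)-1/T$.

**Lemma 2 (clean event).** *With probability at least $1-\delta$, the following hold for all $a\in\mathcal A$, $w\in W$ and $t\le T$.*

*(i) Each of the following differences, summed over $s\le t$, is at most $2Q$ in absolute value:*

$$
w\cdot(\hat r^s(a)-\mu^s(a)),\quad\hat v^s(w)-v^s(w),\quad g^s(w)-\bar g^s(w),\quad g^s(w)-w\cdot\mu^s(\sigma^s(w)).
$$

*(ii) $K\,\mathbb E_{w\sim\nu^t}\lambda^t(a,w)\le\mathbb E_{w\sim\nu^t}c^t(w)+\Lambda/T$.*

*Proof.* Each difference $\xi$ in (i) is a variable in $[0,\kappa]$ minus its conditional mean, which is at most $1$. For the last difference we also condition on $\sigma^s$. Thus $|\xi|\le\kappa$ and the conditional variance is at most $\kappa$. Since $e^x\le1+x+x^2$ for $x\le1$, the conditional mean of $e^{\pm\gamma\xi}$ is at most $e^{\gamma^2\kappa}$. By the maximal inequality for nonnegative supermartingales, a given sequence violates (i) with probability at most $2e^{\gamma^2\kappa T-2\gamma Q}=2e^{-\Lambda}$. There are at most $(n+3)N$ sequences.

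For (ii), fix $t$ and $a$. The distributions $x_j$ are exponential weights for the gains $\lambda_j(\cdot,w_j)/\Lambda\in[0,1]$. Their regret on any sequence is at most $\sqrt{(J/2)\ln n}$ [17, Theorem 2.2]. Together with (1) and $Kx_j\le y_j$, this gives

$$
\sum_{j=1}^J\big(\lambda_j(a,w_j)-c_j(w_j)/K\big)\le\Lambda\sqrt{(J/2)\ln n}.
$$

The summands lie in $[-\Lambda,\Lambda]$, and the functions $\lambda_j,c_j$ are fixed before $w_j$ is drawn. By Azuma–Hoeffding, the sum of the conditional means exceeds the left side by more than $\Lambda\sqrt{2J\Lambda}$ with probability at most $e^{-\Lambda}$. Otherwise,

$$
\mathbb E_{w\sim\nu^t}\big[\lambda^t(a,w)-c^t(w)/K\big]\le3\Lambda^{3/2}/\sqrt J=\Lambda/(KT).
$$

The total failure probability is at most $(2(n+3)N+nT)e^{-\Lambda}\le\delta$. ∎

The next lemma shows that, on every interval, regret against an arm is explained by prices minus rebates.

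**Lemma 3.** *On the clean event, for all $a$, all $w\in W$ and all $0\le s<t\le T$,*

$$
\sum_{\tau=s+1}^t\big(w\cdot\hat r^\tau(a)-g^\tau(w)\big)\le\frac1\gamma\sum_{\tau=s+1}^t\big(\lambda^\tau(a,w)-c^\tau(w)\big)+14Q .
$$

*Proof.* Since $0\le\gamma w\cdot\hat r^\tau(b)\le\gamma\kappa\le1$, the logarithm of the denominator in Step 7 is at most $(\gamma+\gamma^2\kappa)\hat v^\tau(w)$. Using (2) and $\ln(1-1/T)\ge-2/T$,

$$
\ln\frac{q^{\tau+1}(a|w)}{q^\tau(a|w)}\ge-\frac2T+c^\tau(w)-\lambda^\tau(a,w)+\gamma\,w\cdot\hat r^\tau(a)-(\gamma+\gamma^2\kappa)\hat v^\tau(w).
$$

Sum over $s<\tau\le t$. The left side telescopes to at most $\ln(nT)$, and $\sum_\tau\hat v^\tau(w)\le T+2Q\le3T$. Hence

$$
\sum_\tau\big(w\cdot\hat r^\tau(a)-\hat v^\tau(w)\big)\le\frac1\gamma\sum_\tau\big(\lambda^\tau(a,w)-c^\tau(w)\big)+\frac{\ln(nT)+2}\gamma+3\gamma\kappa T .
$$

The last two terms total at most $5Q$. Finally, Lemma 2(i) and $\bar g^\tau\ge v^\tau-1/T$ give $\sum_\tau(\hat v^\tau(w)-g^\tau(w))\le4Q+1+4Q\le9Q$. ∎

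We now use the existence of small covers. It implies that in each round only the prices of a few arms matter. These arms depend on the future and appear only in the analysis.

**Lemma 4.** *There are nonempty sets $S^1,\dots,S^T$ of at most $m\ell$ arms each with the following property. Put*

$$
\alpha^t(w)=\max_{a\in S^t}\lambda^t(a,w)/\gamma,\qquad\beta^t(w)=c^t(w)/\gamma,\qquad L=\ell(\rho_m+18Q).
$$

*Then $\alpha^t,\beta^t\in[0,L]$. On the clean event, for all $w\in W$ and $0\le s<t\le T$,*

$$
z^t(w)-z^s(w)\le L+\sum_{\tau=s+1}^t\big(\alpha^\tau(w)-\beta^\tau(w)\big), \tag{4}
$$

$$
\mathbb E_{w\sim\nu^t}\big[4\alpha^t(w)-\beta^t(w)\big]\le L/T. \tag{5}
$$

*Proof.* Let $B^t$ attain the minimum at time $t$ in the definition of $\rho_m$. Let $t^-$ be $t$ minus the largest power of two dividing $t$. Define

$$
S^\tau=\bigcup_{t\le T:\ t^-<\tau\le t}B^t .
$$

The intervals $(t^-,t]$ of any one length are disjoint, and there are $\ell$ lengths. So $|S^\tau|\le m\ell$. Also $\alpha^t,\beta^t\le\Lambda/\gamma=Q\le L$.

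Fix $w$ and $s<t$, and let $s'=\max\{s,t^-\}$. By the definition of $B^t$ and Lemma 2(i), some $a\in B^t$ satisfies

$$
\max_bw\cdot\hat X^t(b)\le w\cdot\hat X^t(a)+\rho_m+4Q .
$$

Moreover, $\max_bw\cdot\hat X^{s'}(b)\ge w\cdot\hat X^{s'}(a)$, and $a\in S^\tau$ for $s'<\tau\le t$. Lemma 3 therefore gives

$$
z^t(w)-z^{s'}(w)\le\rho_m+18Q+\sum_{\tau=s'+1}^t\big(\alpha^\tau(w)-\beta^\tau(w)\big).
$$

If $s'>s$, repeat with $s'$ in place of $t$. Passing from $t$ to $t^-$ deletes a one from the binary expansion, so we reach $s$ within $\ell$ steps. Adding the inequalities proves (4).

For (5), bound the maximum over $S^t$ by the sum and use $4|S^t|\le K$. By Lemma 2(ii), the left side of (5) is at most $\Lambda/(\gamma T)=Q/T$. ∎

Inequality (4) has an error $L$ on each interval, so applying it round by round would give nothing. We instead replace $z^t$ by a nearby process that satisfies (4) without error. The learner does not know this process and so uses slightly wrong weights. The factor $4$ in (5) absorbs the mismatch.

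**Lemma 5.** *Let $L\ge1$. Consider any functions $z^t:W\to\mathbb R$ and $\alpha^t,\beta^t:W\to[0,L]$ over at most $T$ rounds, with $z^0\le0$. Suppose (4) and (5) hold with $\nu^t\propto\pi\,\psi(z^{t-1})$. Then $z^t(w)\le12\Lambda L$ for all $t$ and $w$.*

*Proof.* Define

$$
u^t(w)=\min_{0\le s\le t}\Big[z^s(w)+\sum_{\tau=s+1}^t\big(\alpha^\tau(w)-\beta^\tau(w)\big)\Big].
$$

Then $z^t-L\le u^t\le z^t$ by (4), and $u^t\le u^{t-1}+\alpha^t-\beta^t$ by definition. Let

$$
\phi(u)=\frac{(u_+)^{\Lambda+1}}{\Lambda+1},\qquad\Phi^t=\sum_w\pi(w)\phi(u^t(w)),\qquad\theta=4\Lambda L,
$$

where $u_+=\max\{u,0\}$. Note that $\Phi^0=0$.

Fix $w$ and $t$, and abbreviate $z=z^{t-1}(w)$, $u=u^{t-1}(w)$, $\alpha=\alpha^t(w)$ and $\beta=\beta^t(w)$. By monotonicity of $\phi$ and the mean value theorem,

$$
\phi(u^t(w))-\phi(u)\le(\xi_+)^\Lambda(\alpha-\beta)\quad\text{for some }\xi\text{ with }|\xi-z|\le2L .
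$$

There are two cases.

- If $z\ge\theta$, then $|\xi/z-1|\le1/(2\Lambda)$, so $\frac12\psi(z)\le\xi^\Lambda\le2\psi(z)$. The increment is at most $\frac12\psi(z)(4\alpha-\beta)$.
- If $z<\theta$, the increment is at most $(\theta+2L)^\Lambda L\le2L\theta^\Lambda$, while $\frac12\psi(z)(4\alpha-\beta)\ge-\frac12L\theta^\Lambda$.

In both cases,

$$
\phi(u^t(w))-\phi(u)\le\tfrac12\psi(z)(4\alpha-\beta)+\tfrac52L\theta^\Lambda . \tag{6}
$$

We also have $\psi(z)\le\theta^\Lambda+2\phi(u)/L$. This is immediate for $z<\theta$. For $z\ge\theta$, it follows from $\psi(z)\le2u^\Lambda$ and $u\ge\theta-L\ge(\Lambda+1)L$.

Averaging (6) over $\pi$ and applying (5),

$$
\Phi^t-\Phi^{t-1}\le\frac L{2T}\Big(\theta^\Lambda+\frac{2\Phi^{t-1}}L\Big)+\frac52L\theta^\Lambda\le\frac{\Phi^{t-1}}T+3L\theta^\Lambda .
$$

Hence $\Phi^t\le3(e-1)TL\theta^\Lambda\le6TL\theta^\Lambda$. Since $\pi(w)\ge1/N$,

$$
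(u^t(w)_+)^{\Lambda+1}\le6(\Lambda+1)NTL\,\theta^\Lambda\le3NT\,\theta^{\Lambda+1}\le(e\theta)^{\Lambda+1}.
$$

Thus $z^t(w)\le4e\Lambda L+L\le12\Lambda L$. ∎

**Theorem 1.** *Algorithm 1 pulls at most $k_0+\lceil(4m\ell+1)\ln T\rceil$ arms per round. Against every environment, with probability at least $1-\delta$,*

$$
R(T)\le13\Lambda\ell\Big(\rho_m+18\sqrt{nT\Lambda/k_0}\Big)\qquad\text{and}\qquad C(T)\le R(T)+D .
$$

*Proof.* On the clean event, Lemmas 4 and 5 give $z^T(w)\le12\Lambda L$ for all $w\in W$. By the first and last parts of Lemma 2(i), the regret of $w$ is at most $z^T(w)+4Q$. Passing from $W$ to $\Delta$ adds at most $T\cdot T^{-2}\le1$. So $R(T)\le13\Lambda L$, and Lemma 1 bounds $C(T)$. ∎

The argument is pathwise on the clean event, so $\rho_m$ may depend on the learner's own play. Choosing $k_0=\min\{k_1,n\}$ gives the bound stated in the introduction.

Linearity was used only for the grid and for Lemma 1. With $\pi$ uniform, the bound on $R(T)$ therefore holds for any $N$ users with arbitrary rewards in $[0,1]$, provided a pull reveals the arm's reward for every user.

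Next we let the algorithm choose the number of pulls itself.

**Theorem 2.** *Fix $\epsilon\ge0$, and let $m^*$ be the least $m$ with $\rho_m\le\epsilon$. There is an algorithm that does not know $m^*$ and, with probability at least $1-\delta$, pulls $O(m^*\log^2T)$ arms in every round and has*

$$
R(T)\le13\Lambda\ell\,\big(1+\lceil\log_2m^*\rceil\big)\big(\epsilon+18\sqrt{nT\Lambda}\big).
$$

*For $\epsilon=0$, it has coverage-regret $\tilde O(D^{3/2}\sqrt{nT})$ with $O(\max_t|\mathcal{EA}_t^*|\log^2T)$ pulls per round.*

*Proof.* Let $k_0=1$ and $L_0=\ell(\epsilon+18Q)$. Start with $m=1$ and an offset $H=0$, and use $\psi(z^{t-1}(w)-H)$ in Step 1. Whenever $m<n$ and $\max_wz^t(w)>H+12\Lambda L_0$, begin a new epoch: reset $H$ to this maximum, double $m$, and update $K$, $J$ and $k_1$. Lemmas 2 and 3 still hold, because these choices depend only on the past.

On the clean event, construct the sets $S^t$ of Lemma 4 from covers of size $m^*$. Then (4) holds throughout with $L_0$ in place of $L$. Inequality (5) holds in all rounds with $m\ge m^*$. Lemma 5, applied to $z^t-H$ from the start of the first such epoch, shows that no further doubling occurs.

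Hence $m<2m^*$ always, and there are at most $1+\lceil\log_2m^*\rceil$ epochs. Since $z^t$ grows by at most $\kappa\le Q$ per round, each epoch raises its maximum by at most $12\Lambda L_0+Q$. We conclude as in Theorem 1. ∎

To obtain polynomial time for all $D$, we use the following consequence of log-concave sampling and integration [20]. Suppose $f>0$ can be evaluated on $\Delta$, and $\ln f$ is concave and $\Gamma$-Lipschitz. Then two tasks take time polynomial in $D$, $\Gamma$ and $1/\eta$: sampling from the density proportional to $f$ within total variation $\eta$, and estimating $\int_\Delta f$ within a factor $1\pm\eta$ with probability $1-\eta$. We count real arithmetic operations, including $\exp$ and $\ln$.

**Theorem 3.** *In the adversarial case, the bounds on the number of pulls and on $C(T)$ from Theorems 1 and 2 can be attained, with probability at least $1-2\delta$, in time polynomial in $n$, $D$, $T$ and $1/\delta$.*

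*Proof.* We may assume $m\le n$. Redefine $z^t=\max_az^t_a$, where

$$
z_a^t(w)=w\cdot\hat X^t(a)-\sum_{s\le t}\max_{b\in A^s}w\cdot r^s(b).
$$

Lemmas 2 and 3 hold for any $\nu^t$ determined by the past. Lemma 4 remains valid because each $g^s(w)$ in $z^t$ has been replaced by a number at least as large. So Lemma 5 gives $z^T\le12\Lambda L$ on $W$. Since $r^t=\mu^t$, it follows that $G(T)\le12\Lambda L+2Q+1$, and Lemma 1 applies.

To choose $A^t$, the algorithm needs $q^t(\cdot|w)$ only at the $J$ sampled points. It can compute these by replaying the stored caps and reward estimates of earlier rounds. It remains to sample from $\nu^t$.

Each $z_a^{t-1}$ is concave and $T^2$-Lipschitz in the $\ell_1$ norm. Hence $f_a=\psi\circ z_a^{t-1}$ has a concave, $T^2$-Lipschitz logarithm, and $|z^{t-1}(w)-z^{t-1}([w])|\le1$. Choose $a$ with probability proportional to $\int f_a$, and draw $w$ with density proportional to $f_a$. Output $[w]$ with probability

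$$
\frac{\psi(z^{t-1}([w]))}{e\sum_bf_b(w)}\in\Big[\frac1{e^2n},1\Big],
$$

and otherwise repeat. The output has law exactly $\nu^t$. Now use the approximate routines with inverse-polynomial $\eta$, and stop after $O(n\log(TJ/\delta))$ trials. Each sample then has total variation error at most $\delta/(TJ)$, so the run can be coupled with the exact one except with probability $\delta$.

For Theorem 2, take the maximum of $z^t$ over $\Delta$ instead of $W$, by solving $n$ linear programs. The two maxima differ by at most $1$, so it suffices to raise the doubling threshold by $1$. ∎

## 6 Lower Bounds

By Lemma 1, a lower bound on $G(T)$ applies to both regrets. We first show that the term $\rho_m$ is needed on each stationary instance, even for a learner who knows the means.

**Theorem 4.** *Suppose $\mu^t=\mu$ for all $t$. Every sequence of sets of size at most $k$ has $C(T)\ge(\rho_m-1)/2$ for $m=k(\lfloor\log_2N\rfloor+1)$.*

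*Proof.* For each $w\in W$, the gaps $\max_aw\cdot\mu(a)-\max_{b\in A^t}w\cdot\mu(b)$ are nonnegative and sum to at most $C(T)$. Say that $A^t$ *serves* $w$ if this gap is at most $2C(T)/T$. Each $w$ is served in at least half of the rounds. By averaging, for any subset of $W$, some $A^t$ serves at least half of its points. Thus $\lfloor\log_2N\rfloor+1$ of the sets serve all of $W$. Their union has at most $m$ arms, and its error over $\Delta$ is at most $2C(T)+1$ at every time. ∎

Let $C_k^*$ be the best coverage-regret on such an instance with $k$ pulls per round and known means. By Theorems 1 and 4, Algorithm 1 achieves $\tilde O(DC_k^*+D^{3/2}\sqrt{nT/k})$ with $\tilde O(Dk)$ pulls, without assuming stationarity.

**Theorem 5.** *Fix $D\ge2$ and let $n\ge2k$. With at most $k$ pulls per round, the minimax values of $\mathbb E\,C(T)$ and $\mathbb E\,R(T)$ over the environments of Section 4 are both*

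$$
\tilde\Theta\Big(\min\Big\{T,\ Tk^{-2/(D-1)}+\sqrt{nT/k}\Big\}\Big),
$$

*where the notation hides constants depending on $D$ and powers of $\log(nT)$.*

*Proof. Upper bound.* Every compact convex subset of $[0,1]^D$ is within Hausdorff distance $\eta\le1$ of a polytope with $O_D(\eta^{-(D-1)/2})$ vertices [13]. Apply this to $\operatorname{conv}\{X^t(a)/T\}$. Move each vertex to the nearest point of this set, which is a mixture of at most $D+1$ arms. This shows that $\rho_m=O_D(Tm^{-2/(D-1)})$ for every reward sequence.

Now use Theorem 1 with $\delta=1/T$, $k_0=\lfloor k/2\rfloor$ and the largest $m$ for which $k_1\le k/2$. Then $m=\Omega(k/\log^2T)$. If there is no such $m$, then $k=O(\log^2T)$ and the trivial bound $T$ suffices.

*First lower bound.* Choose $2k$ nonnegative Euclidean unit vectors $v_a$ at pairwise distance at least $\eta=\Omega_D(k^{-1/(D-1)})$. Use them as the constant rewards of $2k$ arms, and give all other arms zero. One of these $2k$ arms, say $a$, is missing from $A^t$ in at least half of the rounds. For $w=v_a/\|v_a\|_1$ and $b\ne a$,

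$$
w\cdot(v_a-v_b)=\frac{\|v_a-v_b\|_2^2}{2\|v_a\|_1}\ge\frac{\eta^2}{2\sqrt D}.
$$

The gap to a zero arm is at least as large. Hence $G(T)\ge T\eta^2/(4\sqrt D)$.

*Second lower bound.* We use the standard construction of [16, 21], with all objectives equal. Under $P_0$, all rewards are independent Bernoulli$(\frac12)$. Under $P_a$, arm $a$ has mean $\frac12+\epsilon$, where $\epsilon=\min\{\frac14,\sqrt{n/(32kT)}\}$.

Let $F_a$ count the pulls of $a$. The laws of the observations satisfy $\mathrm{KL}(P_0\|P_a)\le4\epsilon^2\,\mathbb E_0F_a$. By Pinsker's and Jensen's inequalities,

$$
\frac1n\sum_a\mathbb E_aF_a\le\frac{kT}n+T\epsilon\sqrt{\frac{2kT}n}\le\frac{3T}4 .
$$

Under $P_a$ we have $G(T)=\epsilon(T-F_a)$. So $\mathbb E_aG(T)\ge\epsilon T/4$ for some $a$. ∎

The first construction also shows why $\rho_m$ must look at all times. Run it for $T/2$ rounds. Then give the least pulled of the $2k$ arms the reward $\mathbf 1$ in each remaining round, and give all other arms zero. That arm ends as the only PO arm, yet the coverage-regret is $\Omega_D(Tk^{-2/(D-1)})$.

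Finally, no online algorithm matches the offline error within a constant factor, even with many more pulls and full information.

**Theorem 6.** *Let $k,P,\tau$ be positive integers. Put $s=\lceil16\ln(2k)\rceil$, $D=2Ps$, $n=(2k)^P+D$ and $T=4P\tau$. Against any learner with $k$ pulls per round, an adaptive adversary can force*

$$
C(T)\ge\frac T{32D}\qquad\text{and}\qquad C(T)\ge\frac P{16}\,\rho_{D+1}.
$$

*Hence any guarantee of the form $C(T)\le A\,\rho_{D+1}+o(T)$ requires $A=\Omega(D/\log(2k))$.*

*Proof.* Let $d=D/2$. For $w\in\Delta$, put $u_i=d(w_i-w_{d+i})$ for $i\le d$. Every $u\in\{\pm1\}^d$ arises in this way. An affine function of $u$ with coefficients in $[-1,1]$ equals $w\cdot x$ for some $x\in[-D,D]^D$. We describe rewards by such functions and implement them as $\frac12\mathbf 1+x/(2D)$. This divides both $G(T)$ and $\rho_{D+1}$ by $2D$.

Split $u$ into blocks $u^{(1)},\dots,u^{(P)}$ of length $s$. By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_{2k}\in\{\pm1\}^s$ with pairwise inner products at most $s/2$.

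The arms are the *words* of length $P$ over $\{1,\dots,2k\}$, together with $D$ *guards* indexed by $(i,\pm)$. All words are initially alive, and every reward not specified is zero. In the first $2P\tau$ rounds, guard $(i,\pm)$ earns $\pm u_i-1$. Then phases $j=1,\dots,P$ follow:

1. For $\tau$ rounds, each alive word with $j$-th letter $i$ earns $v_i\cdot u^{(j)}/s$.
2. The adversary picks a letter $i_j$ such that, in at least half of those rounds, no alive word with $j$-th letter $i_j$ was pulled. Such a letter exists because each round omits at least $k$ letters. Only words with this letter stay alive.
3. For $\tau$ rounds, each alive word earns $1-v_{i_j}\cdot u^{(j)}/s$.

At $u=(v_{i_1},\dots,v_{i_P})$, the final survivor has the largest reward in every round. In at least $P\tau/2$ rounds it beats every pulled arm by at least $\frac12$. Thus $G(T)\ge P\tau/4$ before scaling.

We claim that the guards and the final survivor form a cover with error at most $4\tau$ at all times. Before the phases begin, all words are tied. For later times, fix $u$ and let $U=\max\{1,\|u\|_\infty\}$. A word alive at the start of phase $j$ has total $(j-1)\tau$ then, and stays within $\tau U$ of this value during the phase. A word that died earlier has total at most $(j-1)\tau+\tau U$.

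If $U\le2$, no word is therefore more than $4\tau$ ahead of the survivor. If $U>2$, the best guard has total $2P\tau(U-1)\ge P\tau U$, which is at least the total of every word. So $\rho_{D+1}\le4\tau$ before scaling, and both inequalities follow. ∎

## 7 Conclusion

The whole Pareto front can be covered against an adaptive adversary, in polynomial time and with $\sqrt T$ regret. The number of pulls exceeds the largest number of efficient arms by a factor $O(\log^2T)$, and smaller budgets lead to regret governed by the offline approximation error. This answers the adversarial question of [1] for coverage-regret. Section 3 shows that the accompanying adjustment-regret cannot be sublinear at the same time.

Several questions remain. We have not optimized the logarithmic factors, the power of $D$ in the statistical term, or the running time, which is a polynomial of high degree. For preference-regret, and for noisy rewards, our algorithm is polynomial only when $D$ is fixed. Finally, the lower bound $\sqrt{nT/k}$ for coverage uses noise, and the single-objective results of [11] suggest that this term may be smaller when the learner observes the means exactly.
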